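# One Imputation for All Regressions: Safe Semi-supervised Inference with Misspecified Outcome Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An augmented inverse probability weighted (AIPW) regression is an ordinary regression of one imputed outcome column. Tian, Wu and Tan (2024) obtain valid inference from a misspecified outcome regression (OR) model by including the interactions $Z\otimes F$ between the regressors and the propensity score (PS) basis. We ask which OR models also guarantee that imputation harms no contrast of the coefficients. With a continuous regressor, no calibrated generalized linear model does, and the variance inflation is unbounded. We then prove that a unique smallest safe OR model exists. It consists of linear combinations of interactions divided by a quadratic form in the regressors. Finally, we give a sequential fit that produces one column for all sub-vectors of the covariates. Under a sparse high-dimensional PS model, and with no sparsity condition on the OR model, the usual sandwich intervals are valid. For every contrast, the asymptotic variance is at most that of inverse probability weighting and of the best linear augmentation from a given dictionary.

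## 1 Introduction

Unlabeled data are brought into a regression analysis to correct for covariate shift and to improve precision. AIPW estimation (Robins et al., 1994) addresses both aims by combining a PS model with an OR model. A misspecified OR model need not affect consistency. It can, however, make the estimator less precise than inverse probability weighting (IPW), which is the supervised estimator when the PS is constant.

For a scalar mean, this loss is avoided by fitting the OR model to minimize the variance (Tan, 2006; Rubin and van der Laan, 2008; Cao et al., 2009; van der Laan and van der Laan, 2026). For a coefficient vector, each contrast prefers a different fit, and two remedies have been developed. Rotnitzky et al. (2012) optimize for a finite list of prespecified functions of the coefficients. Projection methods replace imputation with a vector-valued correction tailored to the regression at hand (Chen and Chen, 2000; Song et al., 2024; Ying et al., 2026). Both remedies concern a constant or low-dimensional PS.

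A high-dimensional PS gives the OR model a second task, which is to cancel the regularization bias of the fitted PS. Building on Tan (2020a), Tian et al. (2024) achieve this with the OR basis $(F,Z\otimes F)$, which they call the minimal choice. They require the limit of the misspecified OR fit to be sparse. Wang and Shah (2024) and Liu et al. (2023) remove such a requirement for treatment effects, but their results do not guarantee that the correction is harmless.

In this article, we look for the minimal OR model that performs both tasks. We make three contributions.

First, we show that the estimator of Tian et al. (2024) can be arbitrarily less precise than IPW, and that no finite enlargement of its basis prevents this (Proposition 1).

Second, we determine the smallest safe OR model exactly (Theorem 1). For a dictionary $H$, it consists of the ratios $Z^\top AH/(Z^\top MZ)$ with $M$ positive semidefinite.

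Third, we construct one imputed column that is valid and asymptotically safe for all regressions on sub-vectors of a fixed dimension (Theorems 2 and 3). With a known PS and sample size $N$, the number of covariates may be $\exp\{o(N)\}$, and this range cannot be enlarged (Proposition 3).

Our construction borrows from online prediction. The fitting rule is a potential-based form of defensive forecasting (Vovk et al., 2005; Cesa-Bianchi and Lugosi, 2006), followed by averaging (Cesa-Bianchi et al., 2004). Ratio predictors are familiar from the aggregation of specialists (Freund et al., 1997). It is also known that orthogonality of the residual to the competitors and to the prediction itself yields loss guarantees for many tasks at once (Gopalan et al., 2022, 2023; Balakrishnan et al., 2025). To our knowledge, the minimal model and the inferential results are new.

Section 2 gives the setup, and Section 3 presents the model and the estimator. Section 4 contains the large sample theory, which Section 5 compares with earlier methods. Section 6 treats coefficients defined in the unlabeled population, and Section 7 concludes. All proofs are in the Supplementary Material.

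## 2 Setup and preliminaries

### 2.1 Data and target parameters

We observe $N$ independent copies of $(X,RY,R)$, where $X=(1,X_1,\ldots,X_d)^\top$ and $R$ indicates that $Y$ is observed. Write
$$\phi^*=E(Y\mid X),\qquad \pi^*=P(R=1\mid X),\qquad w^*=(1-\pi^*)/\pi^*.$$
For an $m$-dimensional sub-vector $Z$ of $X$, the target $\beta^*$ solves
$$E[\{Y-\psi(\beta^\top Z)\}Z]=0.$$
The inverse link $\psi$ is fixed and has a continuous positive derivative. Put $b=\psi(\beta^{*\top}Z)$ and $\Gamma=E\{\psi'(\beta^{*\top}Z)ZZ^\top\}$. The PS model is $\pi(X;\gamma)=\{1+\exp(-\gamma^\top F)\}^{-1}$, with basis $F=F(X)\in\mathbb R^{p+1}$.

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $|\cdot|$ is Euclidean, and $\|\cdot\|_2$ is the $L_2(P)$ norm. We write $a^{\otimes2}=aa^\top$ and use $\preceq$ for the positive semidefinite order. Inside an expectation over $(X,Y,R)$, fitted functions are held fixed.

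### 2.2 General assumptions

The distribution and the dimensions $d,p$ may change with $N$. The constants $c_0>0$ and $C_0\ge1$ do not.

**Assumption 1.** $Y$ and $R$ are independent given $X$, and $c_0\le\pi^*\le1-c_0$.

**Assumption 2.** Each of $\|X\|_\infty$, $\|F\|_\infty$, $|\phi^*|$ and $E\{\exp(|Y|/C_0)\mid X\}$ is at most $C_0$.

Apart from boundedness, nothing is assumed about $\phi^*$.

### 2.3 AIPW estimating equations

Any square-integrable $h(X)\in\mathbb R^m$, called an augmentation, gives the mean-zero function
$$\tau_h=(Y-b)Z+(R/\pi^*-1)(YZ-h).$$
Its two terms are uncorrelated, so its covariance is
$$\Lambda(h)=E\{(Y-b)^2ZZ^\top\}+V(h),\qquad V(h)=E\{w^*(YZ-h)^{\otimes2}\}.$$
An estimator with influence function $\Gamma^{-1}\tau_h$ has asymptotic covariance $\Sigma(h)=\Gamma^{-1}\Lambda(h)\Gamma^{-1}$. Estimators are therefore ordered, for all contrasts, by $V(h)$.

IPW with the true PS has $h=bZ$. AIPW with an OR function $\phi$ has $h=\phi Z$, and is the ordinary regression of $\phi+R(Y-\phi)/\pi^*$ on $Z$. When the PS model is correct, this estimating equation is insensitive to first-order errors in $\gamma$ exactly when
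$$E\{(1-\pi^*)(Y-\phi)ZF^\top\}=0.\tag{1}$$
We call such a $\phi$ *calibrated*. Tian et al. (2024) choose their OR basis and loss so that the limiting fit is calibrated.

## 3 Method

### 3.1 Model specification for the outcome regression

We begin by showing that calibration can be costly.

**Example 1.** Let $X_1$ be uniform on $[-1,1]$ and let $X_2$ be an independent random sign. Take a constant $\pi^*$, the identity link, $Z=(1,X_1)^\top$, $F=(1,X_2)^\top$ and $Y=X_21\{|X_1|\le\ell\}$. The limiting fit on $Z\otimes F$ is $\ell X_2$. The asymptotic variances of the slope are
$$3\ell^3/\pi^*\quad\text{(supervised)},\qquad 3\ell^3/\pi^*+3w^*\ell^2(1-2\ell^2)\quad\text{(AIPW)}.$$
At $\pi^*=\ell=0.1$, using the unlabeled data multiplies the variance by $9.82$. Independent noise in $Y$ adds the same amount to both variances.

A richer basis or a different link does not remove the problem.

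**Proposition 1.** *Fix a law of $(X,R)$ satisfying Assumption 1. Let $Z=(1,X_1)^\top$, where $X_1$ is bounded and has no atoms. Suppose that $(1-\pi^*)f$ is not almost surely a function of $X_1$, for some bounded component $f$ of $F$. Let $G(X)$ be any finite vector of bounded functions. Then for every $L>0$, there are a bounded outcome $Y$ and a contrast $a$ such that every calibrated $\phi=\psi(\alpha^\top G)$ satisfies*
$$a^\top\Sigma(\phi Z)a\ \ge\ L\,a^\top\Sigma(bZ)a\ >\ 0.$$

To state what is wanted instead, let $H(X)\in\mathbb R^q$ be a bounded dictionary of functions.

**Definition 1.** A function $\phi\in L_2$ is *safe* if
$$V(\phi Z)\preceq V(\theta\phi Z+BH)\qquad\text{for all }\theta\in[0,1],\ B\in\mathbb R^{m\times q}.$$

Thus no contrast can be improved by shrinking or discarding a safe imputation, even when arbitrary linear corrections from $H$ are added. Lemma S1 shows that safety is equivalent to
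$$\Delta(\phi):=E\{w^*(Y-\phi)ZH^\top\}=0,\qquad \Xi(\phi):=E\{w^*(Y-\phi)\phi ZZ^\top\}\succeq0.\tag{2}$$
If $H$ contains $\pi^*F$, the first condition includes (1), so a safe function is also calibrated.

We propose the OR model
$$\mathcal R=\left\{\frac{Z^\top AH(X)}{Z^\top MZ}:\ A\in\mathbb R^{m\times q},\ M\succeq0,\ M\ne0\right\}\cap L_2.\tag{3}$$

**Theorem 1.** *Fix a law of $(X,R)$ and suppose that Assumption 1 holds. Let $Z$ be bounded with first entry $1$, and let $P(a^\top Z=0)=0$ for all $a\ne0$.*

*(i) For every outcome law with $EY^2<\infty$, the model $\mathcal R$ contains a safe function.*

*(ii) If $\phi^*\in\mathcal R$, then $\phi^*$ is the only safe function in $L_2$.*

*Consequently, an OR model contains a safe function for every such outcome law if and only if it contains $\mathcal R$.*

Theorem 1 identifies what the interaction model lacks. With a constant PS and $H=F$, the numerator in (3) is exactly the linear model in $Z\otimes F$. The denominator adds $m(m+1)/2-1$ parameters, however large $F$ is. When $Z=1$ it is constant, which explains why linear models suffice for a mean.

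### 3.2 Estimation procedures

Split the sample into two pilots $I_0,I_1$, each of size $N_1\le N/3$, and a main sample $I_2$ of size $N_2=N-2N_1$. The first two steps below use $X$ in place of $Z$, so they serve all sub-vectors.

**(a) PS model.** Compute $\hat\gamma$ on $I_0$, for example by regularized calibrated estimation (Tan, 2020b). Let $\hat\pi$ be $\pi(\cdot;\hat\gamma)$ truncated to $[c_0/2,1-c_0/2]$, and let $\hat w=(1-\hat\pi)/\hat\pi$. Choose a dictionary $H\in\mathbb R^q$ that contains $\hat\pi F$ and has entries bounded by a constant. It may depend on $I_0$. Put
$$Q=(d+1)(q+d+1),\qquad \lambda=\sqrt{(\ln Q)/N_1},\qquad K(U)=\sum_{j,k}\cosh(\lambda U_{jk}).$$

**(b) OR model.** Write the observations in $I_1$ as $(x_t,r_ty_t,r_t)$, $t=1,\ldots,N_1$. Starting from zero matrices $S_0$ and $T_0$, compute
$$P_t=\operatorname*{argmin}_{P\succeq0}K(T_{t-1}-P),\qquad A_t=\sinh(\lambda S_{t-1}),\qquad M_t=\sinh\{\lambda(P_t-T_{t-1})\},$$
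with $\sinh$ applied entrywise. The minimization is convex, and $M_t\succeq0$ by Lemma S2. Define
$$\phi_t(x)=\frac{x^\top A_tH(x)}{x^\top M_tx}\quad\text{truncated to }[-C_0,C_0],\tag{4}$$
where $0/0=0$ and $u/0=\operatorname{sign}(u)\infty$ for $u\neq0$. With $e_t=r_t\{y_t-\phi_t(x_t)\}\hat w(x_t)/\hat\pi(x_t)$, update
$$S_t=S_{t-1}+e_tx_tH(x_t)^\top,\qquad T_t=T_{t-1}+e_t\phi_t(x_t)x_tx_t^\top.$$
The fitted OR function is $\hat\phi=N_1^{-1}\sum_t\phi_t$.

**(c) Regression.** On $I_2$, form the column
$$\hat Y=\hat\phi+R(Y-\hat\phi)/\hat\pi.$$
Let $\tilde E$ denote the average over $I_2$. For any chosen $Z$, let $\hat\beta$ solve $\tilde E[\{\hat Y-\psi(\beta^\top Z)\}Z]=0$. The variance estimator is the ordinary sandwich $\hat\Sigma=\hat\Gamma^{-1}\hat\Lambda\hat\Gamma^{-1}$, where
$$\hat\Gamma=\tilde E\{\psi'(\hat\beta^\top Z)ZZ^\top\},\qquad \hat\Lambda=\tilde E[\{\hat Y-\psi(\hat\beta^\top Z)\}^2ZZ^\top].$$

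## 4 Theoretical analysis

Throughout this section, $m$ is fixed and $\lambda\to0$.

### 4.1 Properties of the estimators for nuisance parameters

Let $\hat\omega=\pi^*\hat w/\hat\pi$, which equals $w^*$ when $\hat\pi=\pi^*$. The analogues of the matrices in (2) are
$$\hat\Delta=E\{\hat\omega(Y-\hat\phi)XH^\top\},\qquad \hat\Xi=E\{\hat\omega(Y-\hat\phi)\hat\phi XX^\top\}.$$

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold, and let*
$$\delta=\|\hat\Delta\|_\infty+\min_{P\succeq0}\|\hat\Xi-P\|_\infty.$$
*Then $E\delta=O(\lambda)$. Moreover, for a constant $C$ and all $\alpha\in\mathbb R^q$,*
$$\|\hat\phi-\phi^*\|_2^2\le C\{\|\phi^*-\alpha^\top H\|_2+\delta(1+\|\alpha\|_1)\}.\tag{5}$$

Proposition 2 requires neither model to be correct, and $\hat\phi$ need not converge. For the PS, we impose the usual Lasso rates.

**Assumption 3** (Regularity conditions for $\hat\gamma$). For some $\gamma^*$, $\pi^*=\pi(\cdot;\gamma^*)$. For some $s=s_N\ge1$,
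$$\|\hat\gamma-\gamma^*\|_1=O_p(s\lambda),\qquad \|(\hat\gamma-\gamma^*)^\top F\|_2^2=O_p(s\lambda^2).$$

The regularized calibrated estimator has these rates, with $s$ the sparsity of $\gamma^*$, under Assumption 3 of Tian et al. (2024). See their Proposition 1 and Lemmas S6 and S9.

### 4.2 Large sample properties of the proposed estimator

**Assumption 4** (Regularity conditions for the regression). $|\beta^*|\le C_0$ and $E\{(Y-b)^2ZZ^\top\}\succeq c_0I$.

**Theorem 2.** *Suppose that Assumptions 1, 2 and 4 hold.*

*(i) If Assumption 3 holds and $\sqrt N s\lambda^2\to0$, then*
$$\sqrt{N_2}\,\Sigma(\hat\phi Z)^{-1/2}(\hat\beta-\beta^*)\xrightarrow{d}\mathrm N(0,I),\qquad \hat\Sigma-\Sigma(\hat\phi Z)=o_p(1).$$
*For every $a\ne0$, the interval $a^\top\hat\beta\pm z_{\eta/2}(a^\top\hat\Sigma a/N_2)^{1/2}$ has asymptotic coverage $1-\eta$, where $z_{\eta/2}$ is the upper $\eta/2$ standard normal quantile.*

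*(ii) If $\inf_\alpha\{\|\phi^*-\alpha^\top H\|_2+\lambda\|\alpha\|_1\}=o_p(1)$, then $\hat\beta$ is consistent even if the PS model is wrong. In addition, $\Sigma(\hat\phi Z)$ differs by $o_p(1)$ from the efficiency bound $\Sigma(\phi^*Z)$.*

Whenever $s\ln Q=o(\sqrt N)$, the rate condition in (i) holds for some $N_1=o(N)$, so the pilots cost nothing to first order. For example, $N_1\asymp N/\ln N$ works if $s\ln Q\ln N=o(\sqrt N)$. When $Q$ is polynomial in $p$, the condition $s\ln Q=o(\sqrt N)$ is the PS sparsity condition of Tian et al. (2024). Their sparsity and compatibility conditions on the OR model are not needed.

We next turn to safety. Measure the difficulty of a competing augmentation $h$ by
$$\rho(h)=\inf_{\theta\in[0,1],\,B}\{\|h-\theta\hat\phi Z-BH\|_2+\lambda\|B\|_1\}.$$

**Theorem 3.** *Suppose that Assumptions 1–3 hold. There is a random variable $\zeta_N=O_p(1)$ such that, simultaneously for all $m$-dimensional sub-vectors $Z$ and all square-integrable $h$,*
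$$V(h)-V(\hat\phi Z)\ \succeq\ E\{w^*(h-\hat\phi Z)^{\otimes2}\}-\zeta_N\{\rho(h)+s\lambda(1+\|h\|_2)\}I.\tag{6}$$
*If $\pi^*$ is known and $\hat\pi=\pi^*$, the same holds with $s=1$ and without Assumption 3.*

Suppose that $N_1=o(N)$ and that the conditions of Theorem 2(i) hold. Theorem 3 then shows that $\hat\beta$ is asymptotically at least as precise, for every contrast, as any estimator whose augmentation has $\|h\|_2=O(1)$ and $\rho(h)=o_p(1)$. The competitor may be chosen separately for each regression and each contrast, while $\hat Y$ stays the same.

### 4.3 The number of covariates

With a known PS, the identity link and $H$ containing $X\otimes X$, we have $\rho(bZ)\le m\lambda\|\beta^*\|_1$. If $\ln d=o(N)$, we can choose $N_1=o(N)$ with $\lambda\to0$. One column is then asymptotically harmless for all simple regressions with bounded coefficients. No OR estimator can extend this range.

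**Proposition 3.** *Let $d\ge2^J$ with $J\ge2$, let $\pi^*=1/2$, and use the identity link. For every OR estimator $\check\phi$ based on the $N$ observations, there are a distribution with $\|X\|_\infty\le1$ and $|Y|\le2$, and a sub-vector $Z=(1,X_j)^\top$ with $\Gamma=I$, such that*
$$E\,\{\Sigma(\check\phi Z)-\Sigma(bZ)\}_{22}\ge4^{-N/J}.$$

## 5 Comparison with previous methods

### 5.1 Unified framework

Earlier estimators enter (6) through their augmentations. In each case below we take $\|h\|_2=O(1)$ and $s\lambda\to0$, and the stated dictionary gives $\rho(h)=o_p(1)$.

(a) *IPW and supervised estimation* have $h=bZ$. For the identity link, include $X\otimes X$ in $H$. For another link, include $\psi(\beta^\top Z)Z$ for all $Z$ and all $\beta$ in a $1/N$-net of $\{|\beta|\le C_0\}$. Either choice has $\ln Q=O\{\ln(dpN)\}$.

(b) *IPW with a likelihood fit of the PS on its true support* has $h=bZ+\pi^*BF$, whenever the classical expansion of Robins et al. (1994) applies. Since $H$ contains $\hat\pi F$, the dictionary in (a) suffices if $\lambda\|B\|_1\to0$.

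(c) *The estimator of Tian et al. (2024)* has $h=\psi(\bar\alpha^\top G)Z$, with $G=(F,Z\otimes F)$. For the identity link, including $X\otimes X\otimes F$ covers every $Z$ and every coefficient vector with $\lambda\|\alpha\|_1\to0$. For another link, include $X$ times a bounded consistent estimate of $\psi(\bar\alpha^\top G)$ computed on $I_0$.

(d) *Variance-minimizing fits* have $h=\phi_\alpha Z$, with $\alpha$ tuned to a contrast. Suppose that $\phi_\alpha$ is bounded and Lipschitz in $\alpha$ on a bounded subset of $\mathbb R^k$, with $k$ fixed. Including $\phi_\alpha X$ over a $1/N$-net covers all $\alpha$. The guarantee then holds for all contrasts, rather than for a prespecified list as in Rotnitzky et al. (2012).

(e) *Projection methods* have $h=bZ+BH_1$ for a dictionary $H_1$. Adding $H_1$ to the dictionary in (a) covers them if $\lambda\|B\|_1\to0$.

### 5.2 Variance comparison

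The first term on the right of (6) is a guaranteed gain. Since $\hat\phi Z$ is parallel to $Z$, its trace is at least
$$E\left[w^*\left\{|h|^2-(h^\top Z)^2/|Z|^2\right\}\right]$$
for any $Z$ containing the intercept. The proposed estimator is therefore strictly better in some direction than any of the competitors above whose augmentation stays away from being parallel to $Z$. This includes the optimal linear correction built from the same dictionary. In Example 1 with $H=F$, that correction is $h=(\ell X_2,0)^\top$, and the bound equals $w^*\ell^2E\{X_1^2/(1+X_1^2)\}>0$.

These comparisons concern fixed $m$. Ying et al. (2026) allow a high-dimensional target, under a constant PS and a sparse projection matrix.

## 6 Extension to estimation of $\beta^{0*}$

In covariate shift transfer learning, the target $\beta^{0*}$ solves $E[(1-R)\{Y-\psi(\beta^\top Z)\}Z]=0$. Put $b^0=\psi(\beta^{0*\top}Z)$. Run step (b) with $X$ and $H$ replaced by the stacked vectors $(X,\sqrt{1-\hat\pi}\,X)$ and $(H,\sqrt{1-\hat\pi}\,H)$, and with $Q$ replaced by $4Q$. Theorems 2 and 3 still hold for this fit. Following Tian et al. (2024), let $\hat\beta^0$ solve
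$$\tilde E\big([R\hat w(Y-\hat\phi)+(1-R)\{\hat\phi-\psi(\beta^\top Z)\}]Z\big)=0.\tag{7}$$
Define $\Gamma^0=E\{(1-R)\psi'(\beta^{0*\top}Z)ZZ^\top\}$ and
$$\Lambda^0(\phi)=E\big[(1-\pi^*)\{w^*(Y-\phi)^2+(\phi-b^0)^2\}ZZ^\top\big].$$
IPW with the true PS corresponds to $\phi=b^0$.

**Theorem 4.** *Suppose that Assumptions 1–4 hold, with $(\beta^{0*},b^0)$ in Assumption 4, and that $\sqrt Ns\lambda^2\to0$. Then Theorem 2(i) holds for $\hat\beta^0$, with covariance $(\Gamma^0)^{-1}\Lambda^0(\hat\phi)(\Gamma^0)^{-1}$ and the sandwich estimator of (7). If $\rho(b^0Z)=o_p(1)$ for the original dictionary, then*
$$\Lambda^0(b^0)-\Lambda^0(\hat\phi)\succeq E\{w^*(1-2\pi^*)(\hat\phi-b^0)^2ZZ^\top\}-o_p(1)I.$$

The same fit is thus harmless for both targets when $\pi^*\le1/2$. When $\pi^*>1/2$, identity (S4) shows that even the true OR function can lose to IPW with the true PS.

## 7 Summary

The interactions $Z\otimes F$ make AIPW regression valid, but they can make it arbitrarily imprecise. Dividing interactions by a quadratic form gives the smallest safe OR model. Averaging truncated ratios of this form gives one imputed column, which ordinary regression software can analyze for any small set of regressors.

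The guarantees are first-order, and we have not studied finite-sample performance. If $N_1/N$ does not vanish, the intervals remain valid but the variance is multiplied by $N/N_2$. As in Tian et al. (2024), the intervals rely on a correct PS model, although the point estimator is doubly robust.

---

# Supplementary Material

Section I contains the lemmas. Section II proves the results of Section 3.1, and Sections III–V prove the large sample results. The positive constants $c$ and $C$ may change from line to line.

## I Technical lemmas

With $D=\phi Z-h$, we have $YZ-h=(Y-\phi)Z+D$. Hence
$$V(h)-V(\phi Z)=E(w^*D^{\otimes2})+E\{w^*(Y-\phi)(ZD^\top+DZ^\top)\}.\tag{S1}$$

**Lemma S1.** *A function $\phi\in L_2$ is safe if and only if (2) holds.*

**Proof.** For $h=\theta\phi Z+BH$, the last term of (S1) is $2(1-\theta)\Xi-\Delta B^\top-B\Delta^\top$. This proves sufficiency.

Conversely, suppose that $\phi$ is safe. Take $\theta=1$ and $B=\epsilon\Delta$, divide (S1) by $\epsilon$, and let $\epsilon\downarrow0$. This gives $-2\Delta\Delta^\top\succeq0$, so $\Delta=0$. Taking $B=0$ and $\theta=1-\epsilon$ gives $\Xi\succeq0$ in the same way. $\Box$

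**Lemma S2.** *The matrix $P_t$ is well defined and $M_t\succeq0$. For all $x$ and all $|y|\le C_0$,*
$$\{y-\phi_t(x)\}\{x^\top A_tH(x)-\phi_t(x)\,x^\top M_tx\}\le0.\tag{S2}$$

**Proof.** The function $P\mapsto K(T_{t-1}-P)$ is strictly convex and coercive, so it has a unique minimizer on the positive semidefinite cone. Its derivative at $P_t$ in the feasible direction $aa^\top$ is $\lambda a^\top M_ta$, which must be nonnegative.

Write $u=x^\top A_tH(x)$ and $v=x^\top M_tx\ge0$. If $|u|\le C_0v$, the second factor of (S2) vanishes. If $u>C_0v$, then $\phi_t(x)=C_0$, so the first factor is nonpositive and the second is positive. The remaining case is symmetric. $\Box$

**Lemma S3.** *Let $U$ be an array measurable with respect to a $\sigma$-field $\mathcal F$. Let $W$ be a random array of the same shape, with $\|W\|_\infty\le C(1+|y|)$ and $E\{\exp(|y|/C_0)\mid\mathcal F\}\le C_0$. Suppose that $E\{\langle\sinh(\lambda U),W\rangle\mid\mathcal F\}\le0$, where $\langle\cdot,\cdot\rangle$ is the entrywise inner product. Then, for a constant $C'$ and all sufficiently small $\lambda$,*
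$$E\{K(U+W)\mid\mathcal F\}\le(1+C'\lambda^2)K(U).$$

**Proof.** Taylor's theorem and $\cosh(u+v)\le e^{|v|}\cosh u$ give
$$\cosh(u+v)\le\cosh u+v\sinh u+\tfrac12v^2e^{|v|}\cosh u.$$
Apply this entrywise and sum. When $C\lambda\le1/(2C_0)$, the conditional mean of $\|W\|_\infty^2\exp(\lambda\|W\|_\infty)$ is bounded by a constant. $\Box$

## II Proofs of Proposition 1 and Theorem 1

### II.1 Proof of Proposition 1

Let $k=(1-\pi^*)f-E\{(1-\pi^*)f\mid X_1\}$. It is bounded, and $Ek^2>0$. For small $\ell$, cover the range of $X_1$ by $O(1/\ell)$ intervals of length $\ell$. One of them, $\mathcal I$, has
$$\nu:=E(k^21\{X_1\in\mathcal I\})\ge c\ell.$$
Fix $z\in\mathcal I$. With an independent random sign $\varepsilon$, set
$$Y=\psi(0)+\epsilon_0\big(k1\{X_1\in\mathcal I\}+\ell^2\varepsilon\big),$$
where the constant $\epsilon_0>0$ is small enough to keep $Y$ inside the range of $\psi$. Since $E(k\mid X_1)=0$, we have $\beta^*=0$ and $b=\psi(0)$. Moreover,
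$$0<\|(Y-b)(X_1-z)\|_2\le C\ell\sqrt\nu.\tag{S3}$$

Let $\phi=\psi(u)$ be calibrated, where $u=\alpha^\top G$. By (1),
$$E\{(1-\pi^*)f(\phi-b)\}=E\{(1-\pi^*)f(Y-b)\}=\epsilon_0\nu,$$
so $\|\phi-b\|_2\ge c\nu$.

Let $\bar u$ be the essential supremum of $|u|$. The span of $G$ is finite-dimensional, $z$ lies in a fixed compact set, and $X_1$ has no atoms. By compactness, $\|u(X_1-z)\|_2\ge c\bar u$ uniformly in $u$ and $z$. Monotonicity of $\psi$ and positivity of $\psi'$ on $[-1,1]$ give $|\phi-b|\ge c|u|/\max(1,\bar u)$. Therefore
$$\|(\phi-b)(X_1-z)\|_2\ge c\min(1,\bar u)\ge c\nu.$$
The last step uses $\nu\le C$ if $\bar u>1$, and $\|\phi-b\|_2\le C\bar u$ if $\bar u\le1$.

Take $a=\Gamma(-z,1)^\top$, so that $a^\top\Gamma^{-1}Z=X_1-z$. By (S3), $0<a^\top\Sigma(bZ)a\le C\ell^2\nu$. Since $\ell\sqrt\nu=o(\nu)$ as $\ell\to0$, the triangle inequality gives, for small $\ell$,
$$a^\top\Sigma(\phi Z)a\ge E\{w^*(Y-\phi)^2(X_1-z)^2\}\ge c\nu^2.$$
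The ratio of the two variances is at least $c\nu/\ell^2\ge c/\ell$, which exceeds $L$ for small $\ell$. $\Box$

### II.2 Proof of Theorem 1

(i) Let $\mathcal U$ be the finite-dimensional subspace of $L_2$ consisting of the functions $Z^\top AH$. For $0<\epsilon<1/m$, let
$$\mathcal S_\epsilon=\{M\succeq\epsilon I:\operatorname{tr}M=1\}.$$
For $M\in\mathcal S_\epsilon$, the bilinear form $E\{w^*uu'/(Z^\top MZ)\}$ is positive definite on $\mathcal U$ and continuous in $M$. Hence there is a unique $u_M\in\mathcal U$, continuous in $M$, such that $\phi_M=u_M/(Z^\top MZ)$ satisfies $E\{w^*(Y-\phi_M)u\}=0$ for all $u\in\mathcal U$. It follows that
$$\Delta(\phi_M)=0,\qquad \operatorname{tr}\{M\Xi(\phi_M)\}=E\{w^*(Y-\phi_M)u_M\}=0.$$

Let $\Pi$ be the Euclidean projection onto the compact convex set $\mathcal S_\epsilon$. By Brouwer's theorem, the map $M\mapsto\Pi\{M-\Xi(\phi_M)\}$ has a fixed point $M_\epsilon$. Write $\phi_\epsilon=\phi_{M_\epsilon}$. The variational inequality for a projection gives
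$$\operatorname{tr}\{M'\Xi(\phi_\epsilon)\}\ge\operatorname{tr}\{M_\epsilon\Xi(\phi_\epsilon)\}=0\qquad\text{for all }M'\in\mathcal S_\epsilon.$$
Taking $M'=I/m$ yields $E(w^*|Z|^2\phi_\epsilon^2)\le E(w^*|Z|^2Y\phi_\epsilon)$. Since $1\le|Z|\le C$, we obtain $\|\phi_\epsilon\|_2\le C\|Y\|_2$. Along a sequence $\epsilon\to0$, we may therefore assume that $\phi_\epsilon\to\phi$ weakly and that $M_\epsilon\to M$, where $M\succeq0$ has trace one.

Weak convergence gives $\Delta(\phi)=0$. Any positive definite $M'$ of trace one belongs to $\mathcal S_\epsilon$ for small $\epsilon$. The functional $\operatorname{tr}\{M'\Xi(\cdot)\}$ is concave and norm-continuous, hence weakly upper semicontinuous. Thus $\operatorname{tr}\{M'\Xi(\phi)\}\ge0$ for all such $M'$, and $\Xi(\phi)\succeq0$. By Lemma S1, $\phi$ is safe.

Finally, $(Z^\top M_\epsilon Z)\phi_\epsilon\in\mathcal U$ converges weakly to $(Z^\top MZ)\phi$, which must also lie in $\mathcal U$. The condition on $Z$ ensures $Z^\top MZ>0$ almost surely, so $\phi\in\mathcal R$.

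(ii) Let $\phi^*=Z^\top AH/(Z^\top MZ)$, and let $\phi$ be safe. By Lemma S1,
$$E\{w^*(\phi^*-\phi)^2Z^\top MZ\}=\langle A,\Delta(\phi)\rangle-\operatorname{tr}\{M\Xi(\phi)\}\le0.$$
Hence $\phi=\phi^*$. Every member of $\mathcal R$ is the conditional mean of some square-integrable outcome, so the final assertion follows. $\Box$

## III Proof of Proposition 2

Let $\mathcal F_t$ be generated by $I_0$ and the first $t$ observations of $I_1$. Put
$$\Phi_t=K(S_t)+K(T_t-P_{t+1}),$$
so that $\Phi_0=Q$. By the definition of $P_{t+1}$, we have $\Phi_t\le K(S_t)+K(T_t-P_t)$.

Apply Lemma S3 with $U=(S_{t-1},T_{t-1}-P_t)$ and $W=(S_t-S_{t-1},T_t-T_{t-1})$. Here
$$\langle\sinh(\lambda U),W\rangle=e_t\{x_t^\top A_tH(x_t)-\phi_t(x_t)x_t^\top M_tx_t\},$$
and $E(e_t\mid\mathcal F_{t-1},x_t)=\hat\omega(x_t)\{\phi^*(x_t)-\phi_t(x_t)\}$. By (S2), the conditional mean of the display is nonpositive. Therefore
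$$E\Phi_{N_1}\le Q\exp(CN_1\lambda^2)=Q^{1+C}.$$
Since $\exp(\lambda\|U\|_\infty)\le2K(U)$, Jensen's inequality gives
$$E\|S_{N_1}\|_\infty+E\|T_{N_1}-P_{N_1+1}\|_\infty\le C(\ln Q)/\lambda=CN_1\lambda.$$

Let $\bar S_t$ and $\bar T_t$ be the sums of the conditional means, given the past, of the increments of $S_t$ and $T_t$. The martingale $(S_t-\bar S_t,T_t-\bar T_t)$ also satisfies the conditions of Lemma S3. The same argument gives
$$E\|S_{N_1}-\bar S_{N_1}\|_\infty+E\|T_{N_1}-\bar T_{N_1}\|_\infty\le CN_1\lambda.$$
Because $\hat\phi$ is the average of the $\phi_t$,
$$N_1\hat\Delta=\bar S_{N_1},\qquad N_1\hat\Xi=\bar T_{N_1}+\sum_tE\{\hat\omega(\phi_t-\hat\phi)^2XX^\top\}.$$
The last sum and $P_{N_1+1}$ are positive semidefinite. Hence
$$N_1\delta\le\|\bar S_{N_1}\|_\infty+\|\bar T_{N_1}-P_{N_1+1}\|_\infty,$$
and $E\delta\le C\lambda$.

For (5), recall that the first entry of $X$ is $1$ and that $c\le\hat\omega\le C$. We have
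$$E\{\hat\omega(\phi^*-\hat\phi)^2\}=E\{\hat\omega(\phi^*-\hat\phi)(\phi^*-\alpha^\top H)\}+(\hat\Delta\alpha)_1-\hat\Xi_{11}.$$
The three terms are at most $C\|\phi^*-\alpha^\top H\|_2$, $\delta\|\alpha\|_1$ and $\delta$, respectively. $\Box$

## IV Proofs of Theorems 2 and 3

### IV.1 Proof of Theorem 2

Put $\xi=\tilde E\{(\hat Y-b)Z\}$. The estimating equation is $\tilde E[\{\psi(\beta^\top Z)-b\}Z]=\xi$. Assumptions 2 and 4 imply $E(ZZ^\top)\succeq cI$. With probability tending to one, the left side is thus the gradient of a strictly convex function whose Hessian is at least $cI$ on the unit ball around $\beta^*$. If $\xi=o_p(1)$, then with probability tending to one there is a unique root, and $|\hat\beta-\beta^*|\le C|\xi|$. Uniform continuity of $\psi'$ on compact sets then gives
$$\hat\beta-\beta^*=\Gamma^{-1}\xi+o_p(|\xi|),\qquad \hat\Gamma=\Gamma+o_p(1).$$

(i) Let $Y^\circ=\hat\phi+R(Y-\hat\phi)/\pi^*$ and $g=(\hat\gamma-\gamma^*)^\top F$. Since $\lambda\ge cN^{-1/2}$, the rate condition implies $s\lambda\to0$, so $g=o_p(1)$ uniformly in $X$. With probability tending to one, the truncation of $\hat\pi$ is inactive, and
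$$\hat Y-Y^\circ=R(\hat w-w^*)(Y-\hat\phi),\qquad \hat w-w^*=\hat w(1-e^g)=-\hat wg+O(g^2).$$

Condition on the pilots. Because $H$ contains $\hat\pi F$, the matrix
$$E\{R\hat w(Y-\hat\phi)ZF^\top\}=E\{\hat\omega(Y-\hat\phi)Z(\hat\pi F)^\top\}$$
is a submatrix of $\hat\Delta$. Hölder's inequality, used as in Tan (2020a), and Proposition 2 give
$$|E\{(\hat Y-Y^\circ)Z\}|\le C\big(\delta\|\hat\gamma-\gamma^*\|_1+\|g\|_2^2\big)=O_p(s\lambda^2)=o_p(N^{-1/2}).$$
Also, $E(\hat Y-Y^\circ)^2\le C\|g\|_2^2=o_p(1)$. Since $(Y^\circ-b)Z=\tau_{\hat\phi Z}$, the conditional Chebyshev inequality yields
$$\xi=\tilde E\,\tau_{\hat\phi Z}+o_p(N^{-1/2}).$$

Given the pilots, the summands are independent and identically distributed, with mean zero, bounded fourth moments and covariance $\Lambda(\hat\phi Z)\succeq c_0I$. The Berry–Esseen theorem applies uniformly over all directions, including those determined by the pilots. This proves the normal limit, as well as that of each standardized contrast.

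The conditional Chebyshev inequality also gives $\tilde E\,\tau_{\hat\phi Z}^{\otimes2}=\Lambda(\hat\phi Z)+o_p(1)$. Moreover,
$$\tilde E\{\hat Y-\psi(\hat\beta^\top Z)-(Y^\circ-b)\}^2=o_p(1).$$
By the Cauchy–Schwarz inequality, $\hat\Lambda=\Lambda(\hat\phi Z)+o_p(1)$. The assertions about $\hat\Sigma$ and coverage follow.

(ii) By Proposition 2, $\|\hat\phi-\phi^*\|_2=o_p(1)$. Given the pilots, $\xi$ has mean $E\{(1-\pi^*/\hat\pi)(\hat\phi-\phi^*)Z\}=o_p(1)$ and variance $O(1/N_2)$. Hence $\hat\beta$ is consistent. Finally, (S1) gives
$$V(\hat\phi Z)-V(\phi^*Z)=E\{w^*(\hat\phi-\phi^*)^2ZZ^\top\}=o_p(1).\qquad\Box$$

### IV.2 Proof of Theorem 3

Let $D=\hat\phi Z-h$ and $|a|=1$. By (S1), it suffices to bound
$$E\{w^*(\phi^*-\hat\phi)(a^\top Z)(a^\top D)\}$$
from below. Truncation moves the fitted PS toward $\pi^*$, so
$$|\hat\omega-w^*|\le C|\hat\pi-\pi^*|\le C\|\hat\gamma-\gamma^*\|_1.$$
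Replacing $w^*$ by $\hat\omega$ thus changes the expectation by at most $C\|\hat\gamma-\gamma^*\|_1(1+\|h\|_2)$.

For any $\theta\in[0,1]$ and any $B$, write
$$D=(1-\theta)\hat\phi Z-BH-(h-\theta\hat\phi Z-BH).$$
Under the weight $\hat\omega$, the three terms contribute as follows.

1. The first gives $1-\theta$ times a quadratic form in a principal submatrix of $\hat\Xi$. This is at least $-\delta\|a\|_1^2\ge-m\delta$.
2. The second is bounded in absolute value by $\|a\|_1\|\hat\Delta\|_\infty\|B^\top a\|_1\le\sqrt m\,\delta\|B\|_1$.
3. The third is bounded in absolute value by $C\|h-\theta\hat\phi Z-BH\|_2$.

Optimizing over $\theta$ and $B$ proves (6) with
$$\zeta_N=C\{1+\delta/\lambda+\|\hat\gamma-\gamma^*\|_1/(s\lambda)\}.$$
This variable is $O_p(1)$ and does not depend on $Z$, $h$ or $a$. If $\hat\pi=\pi^*$, then $\hat\omega=w^*$ and the last term of $\zeta_N$ is omitted. $\Box$

## V Proofs of Proposition 3 and Theorem 4

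### V.1 Proof of Proposition 3

Let $U$ be uniform on $\{1,\ldots,J\}$ and let $\varepsilon,\varepsilon'$ be random signs, all independent. Use the covariates $X_\sigma=\sigma_U\varepsilon'$, indexed by $\sigma\in\{-1,1\}^J$, repeating one of them if $d>2^J$. Under $P_\sigma$, let $Y=X_\sigma+\varepsilon$ and take $Z=(1,X_\sigma)^\top$.

Then $b=\phi^*=X_\sigma$, $\Gamma=I$ and $w^*=1$. By (S1) and $X_\sigma^2=1$,
$$\{\Sigma(\check\phi Z)-\Sigma(bZ)\}_{22}=\|\check\phi-X_\sigma\|_2^2.$$
Give $\sigma$ the uniform prior. The law of the covariates does not depend on $\sigma$. With probability $(1-1/J)^N$, the value of $U$ for a new observation does not occur in the sample. On that event, $\sigma_U$ is a uniform sign given the data and the new covariates, so the conditional squared error is at least one. The prior average of the expected excess variance is therefore at least $(1-1/J)^N\ge4^{-N/J}$, and some $\sigma$ attains this bound. $\Box$

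### V.2 Proof of Theorem 4

The proof of Proposition 2 applies to the stacked vectors, since they are bounded and determined by $I_0$. Its first diagonal blocks give the bounds used in Section IV. Its second diagonal blocks give the same bounds with the weight $(1-\hat\pi)\hat\omega$.

At $\beta^{0*}$, the summand in (7) differs from
$$\{Rw^*(Y-\hat\phi)+(1-R)(\hat\phi-b^0)\}Z$$
by $R(\hat w-w^*)(Y-\hat\phi)Z$, the remainder controlled in Section IV.1. Given the pilots, the displayed vector has mean zero. Since $R(1-R)=0$, its covariance is $\Lambda^0(\hat\phi)$. This covariance is bounded below because $(Y-\hat\phi)^2+(\hat\phi-b^0)^2\ge(Y-b^0)^2/2$. The argument of Section IV.1 now applies, with the factor $1-R$ in the Hessian.

For any $\phi$, expanding $(Y-b^0)^2$ and using $(1-\pi^*)(w^*-1)=w^*(1-2\pi^*)$ gives
$$\begin{aligned}\Lambda^0(b^0)-\Lambda^0(\phi)={}&E\{w^*(1-2\pi^*)(\phi-b^0)^2ZZ^\top\}\\&+2E\{(1-\pi^*)w^*(Y-\phi)(\phi-b^0)ZZ^\top\}.\end{aligned}\tag{S4}$$
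Take $\phi=\hat\phi$. Apply the argument of Section IV.2 to the last term, with $h=b^0Z$ and with the weights $(1-\pi^*)w^*$ and $(1-\hat\pi)\hat\omega$. It bounds that term below by $-O_p(1)\{\rho(b^0Z)+s\lambda\}I=-o_p(1)I$. $\Box$
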